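# Aggregating Balance by Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

Embarrassingly parallel GFlowNets combine samplers for rewards $R_1,\dots,R_N$ into a sampler for their product. Their correctness rests on the *aggregating balance* (AB) theorem of da Silva et al. (2024). Its published proof sums over trajectories in one direction and invokes the theory of Markovian flows in the other. We show that one cancellation gives both directions: every product in the AB condition telescopes, and what remains is the conclusion of the theorem. A comparison of the parents of a state then covers a server whose two policies are not assumed to be related. The proof uses only the definitions. It also shows that $|E|-|V|+1$ pairs of trajectories suffice to certify the aggregated model on a state graph $(V,E)$.

## 1. Introduction

A generative flow network (GFlowNet; Bengio et al., 2021; 2023) builds a discrete object by walking through a directed acyclic graph, and aims to stop at each object with probability proportional to its reward. In parallel and federated Bayesian inference, the reward is a product whose factors belong to different clients. Da Silva et al. (2024) let each client train a GFlowNet on its own factor and send the policies to a server. Their main result (Theorem 3.1) says that the server's GFlowNet samples from the product exactly when its policies and the clients' satisfy the AB condition.

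Their proof treats the two implications separately. For sufficiency, it solves AB for the probability of a trajectory, sums over the trajectories ending at an object, and evaluates the resulting expectation using the clients' balance conditions. For necessity, it cites the characterization of Markovian flows by Bengio et al. (2023, Proposition 16). The shortest alternative we know is a reduction to both halves of the trajectory balance (TB) theorem (Whitammer et al., 2022), which moves the work into that theorem.

We observe that the implications need not be separated. In a GFlowNet, the forward-to-backward ratio of an edge is the ratio of the visiting probabilities of its endpoints, and it is well known that these ratios telescope. Applying this to the server as well as to the clients turns AB into the statement to be proved. The theorem is elementary, so the saving is modest in length and lies mostly in the results that are no longer needed.

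Our **contributions** are:

1. We prove the AB theorem by one substitution, and extend it to arbitrary server policies by a local comparison;
2. We deduce that $|E|-|V|+1$ instances of AB imply all the others;
3. We show on a four-state graph that the meaning given to "GFlowNet" in the theorem cannot be relaxed to an unrelated pair of policies.

## 2. Preliminaries

**Notation.** Let $G=(V,E)$ be a finite directed acyclic graph in which every state lies on a path from the initial state $s_o$ to the final state $s_f$. Such paths are *complete trajectories*, and $\mathcal T$ is their set. The parents of $s_f$ form the set $\mathcal X$ of *terminal states*. We write $\tau\rightsquigarrow x$ if the last edge of $\tau$ is $x\to s_f$. A *reward* is a positive function on $\mathcal X$.

A *forward policy* gives each $s\ne s_f$ a positive distribution $p_F(\cdot\mid s)$ on its children. A *backward policy* gives each $t\ne s_o,s_f$ a positive distribution $p_B(\cdot\mid t)$ on its parents. For $\tau=(v_0,\dots,v_m,s_f)$ with $v_0=s_o$ and $v_m=x$, put

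$$
w(\tau):=\frac{p_F(\tau)}{p_B(\tau\mid x)}=p_F(s_f\mid x)\prod_{i=1}^m\frac{p_F(v_i\mid v_{i-1})}{p_B(v_{i-1}\mid v_i)}. \tag{1}
$$

As in da Silva et al. (2024, Appendix A.2), the backward walk starts at $x$, so the last edge has no backward factor.

**Generative flow networks.** Let $u(s)>0$ be the probability that the walk from $s_o$ following $p_F$ visits $s$. Thus $u(s_o)=1$, and $u(t)=\sum_{s\to t}u(s)p_F(t\mid s)$ for $t\neq s_o$. The walk outputs $x$ with probability $p_T(x)=u(x)p_F(s_f\mid x)$. It *samples proportionally to* $R$ if $p_T\propto R$.

The backward policy of a flow is defined as the probability of having entered $t$ from $s$, given a visit to $t$ (Bengio et al., 2023, Section 2.3). Accordingly, $(p_F,p_B)$ *is a GFlowNet* when

$$
p_B(s\mid t)=\frac{u(s)\,p_F(t\mid s)}{u(t)}\qquad\text{for every edge }s\to t\text{ with }t\ne s_f. \tag{2}
$$

When (2) is not assumed, we speak of a *pair of policies*.

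**Problem statement.** Client $n\in\{1,\dots,N\}$ holds a GFlowNet sampling proportionally to $R_n$. We write $w_n$ for its ratio (1). The goal is to recognize, from the policies alone, when the server's pair $(p_F,p_B)$ is a GFlowNet sampling proportionally to $R:=\prod_n R_n$.

## 3. Method

Section 3.1 states the theorem and explains the argument. Section 3.2 records that the same argument gives the contrastive and weighted versions. Full proofs are in Appendix A.

### 3.1. Aggregating balance

**Theorem 3.1** (Aggregating balance condition; da Silva et al., 2024). *Let $N$ GFlowNets on $G$ sample proportionally to $R_1,\dots,R_N$. A pair of policies $(p_F,p_B)$ is a GFlowNet sampling proportionally to $R=\prod_n R_n$ if and only if*

$$
\prod_{n=1}^N\frac{w_n(\tau)}{w_n(\tau')}=\frac{w(\tau)}{w(\tau')}\qquad\text{for all }\tau,\tau'\in\mathcal T. \tag{AB}
$$

The original statement starts from a server that is already a GFlowNet. The form above contains it, and also covers training, where $p_F$ and $p_B$ are chosen separately and only (AB) is enforced.

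The idea is that, under (2), the product (1) collapses to $p_T(x)$. Then (AB) reads $R(x)/R(x')=p_T(x)/p_T(x')$, which proves the original statement. To see that (AB) also forces (2), we compare trajectories that enter a state from different parents and then continue together. Only a few instances of (AB) are used along the way.

**Corollary 3.2** (Few comparisons suffice). *There is a set of at most $|E|-|V|+1$ pairs $(\tau,\tau')$, depending only on $G$, such that Theorem 3.1 remains true when (AB) is required only on these pairs.*

**Comparison with earlier proofs.** The original proof and the reduction to TB both rest on three ingredients:

1. the TB identity for a GFlowNet, obtained from the backward factorization of Markovian flows (Bengio et al., 2023, Proposition 16);
2. the fact that the backward probabilities of the paths to $x$ add up to one (Bengio et al., 2023, Lemma 5);
3. the converse of the TB identity, obtained by extracting a global constant and summing over those paths.

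We derive the first in one line and use neither of the others. If one grants the second ingredient and wants only $p_T\propto R$, the classical summation is about as short as our comparison of parents. The comparison, however, yields (2) directly, and it is not needed at all for the theorem as originally stated.

### 3.2. Contrastive balance

Da Silva et al. (2024, Lemma 3.5) introduce a single-model condition in preparation for the AB theorem. Here it is a by-product.

**Corollary 3.3** (Contrastive balance condition). *For any reward $R$, a pair of policies is a GFlowNet sampling proportionally to $R$ if and only if $R(x)/R(x')=w(\tau)/w(\tau')$ whenever $\tau\rightsquigarrow x$ and $\tau'\rightsquigarrow x'$.*

In particular, our hypothesis on the clients is equivalent to the local balance condition $w_n(\tau)\propto R_n(x)$ used in the original proof.

**Remark 3.4** (Weighted products). Raising the $n$-th factor on the left of (AB) to a real power $\omega_n$ turns that side into $R(x)/R(x')$ for $R=\prod_nR_n^{\omega_n}$. Corollary 3.3 therefore also gives the weighted theorem of da Silva et al. (2024, Appendix B.2).

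## 4. Examples

### 4.1. Unrelated backward policies

**Task description.** One could try to read the AB theorem as a statement about $p_T$ alone, dropping (2). To test this reading, take the edges $s_o\to x$, $s_o\to y$, $y\to x$, $x\to s_f$ and $y\to s_f$. Let $N=1$ and $(R_1(x),R_1(y))=(2,1)$. A pair of policies is specified by $a=p_F(x\mid s_o)$, $b=p_F(x\mid y)$ and $c=p_B(s_o\mid x)$. On the trajectories $s_oxs_f$, $s_oyxs_f$ and $s_oys_f$,

$$
w=\Big(\frac ac,\ \frac{(1-a)b}{1-c},\ (1-a)(1-b)\Big).
$$

| Pair | $(a,b,c)$ | $w$ | $(p_T(x),p_T(y))$ | Satisfies (2) |
|---|---|---|---|---|
| I | $(1/3,\,1/2,\,1/2)$ | $(2,2,1)/3$ | $(2,1)/3$ | yes |
| II | $(1/3,\,1/2,\,1/3)$ | $(6,3,2)/6$ | $(2,1)/3$ | no |
| III | $(6/13,\,3/7,\,1/2)$ | $(12,6,4)/13$ | $(9,4)/13$ | no |

**Results.** With client I and server II, both sample proportionally to $R_1$, but (AB) fails. With client II and server III, the client samples proportionally to $R_1$ and (AB) holds, but the server has the wrong distribution. Without (2), both implications are therefore false.

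### 4.2. Grid world

**Task description.** Consider the $9\times9$ grid with $s_o$ at the lower left corner, where an action moves right, moves up or stops. Counting $s_f$, it has $82$ states and $225$ edges.

**Results.** There are $\binom{18}{9}-1=48{,}619$ complete trajectories, and (AB) concerns every pair of them. By Corollary 3.2, $144$ pairs suffice. This count is for exact equalities and exact clients, and makes no claim about approximate training.

## 5. Conclusions

For GFlowNets, aggregating balance becomes the statement $p_T\propto\prod_nR_n$ once the visiting probabilities are cancelled. For an arbitrary pair of server policies, it also forces Bayes' rule at each state. We have not revisited the separate error bound for imperfect clients (da Silva et al., 2024, Theorem 3.4), where the cancellation is no longer exact.

## References

- Bengio, E., Jain, M., Korablyov, M., Precup, D., and Bengio, Y. Flow network based generative models for non-iterative diverse candidate generation. *NeurIPS*, 2021.
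- Bengio, Y., Lahlou, S., Deleu, T., Hu, E. J., Tiwari, M., and Bengio, E. GFlowNet foundations. *JMLR*, 24, 2023. arXiv:2111.09266.
- Chen, L., et al. Controlling exploration-exploitation in GFlowNets via Markov chain perspectives. arXiv:2602.01749, 2026.
- da Silva, T., Carvalho, L. M., Souza, A., Kaski, S., and Mesquita, D. Embarrassingly parallel GFlowNets. *ICML*, 2024. arXiv:2406.03288.
- Deleu, T. Generative flow networks: Theory and applications to structure learning. arXiv:2501.05498, 2025.
- Deleu, T., et al. Joint Bayesian inference of graphical structure and parameters with a single generative flow network. *NeurIPS*, 2023. arXiv:2305.19366.
- Kelly, F. P. *Reversibility and Stochastic Networks*. Wiley, 1979.
- Madan, K., et al. Learning GFlowNets from partial episodes for improved convergence and stability. *ICML*, 2023. arXiv:2209.12782.
- Morozov, N., Maksimov, I., Tiapkin, D., and Samsonov, S. Revisiting non-acyclic GFlowNets in discrete environments. *ICML*, 2025. arXiv:2502.07735.
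- Whitammer, E. S., Jain, M., Bengio, E., Sun, C., and Bengio, Y. Trajectory balance: Improved credit assignment in GFlowNets. *NeurIPS*, 2022. arXiv:2201.13259.
- Yoon, S., Choi, Y., Cho, S., Lee, S., Park, M., and Kim, D. Routing by reaching: Composition of pre-trained GFlowNets for multi-objective generation. *ICML*, 2026. arXiv:2602.21565.

## A. Proofs

### A.1. Proof of Theorem 3.1

**The equivalence for a GFlowNet.** In any GFlowNet, (2) says that the $i$-th fraction in (1) equals $u(v_i)/u(v_{i-1})$. Hence, for $\tau\rightsquigarrow x$,

$$
w(\tau)=p_F(s_f\mid x)\,u(x)=p_T(x). \tag{3}
$$

Let $\tau\rightsquigarrow x$ and $\tau'\rightsquigarrow x'$. By (3) for the clients, the left side of (AB) is $R(x)/R(x')$. If the server is a GFlowNet, the right side is $p_T(x)/p_T(x')$, so (AB) says exactly that $p_T\propto R$.

**A pair satisfying (AB) is a GFlowNet.** Let $t\ne s_o,s_f$, and assume by induction along a topological order that (2) holds on the edges into all earlier states. Fix a path from $t$ to $s_f$. For each parent $s$ of $t$, extend this path backward through $s$ to a complete trajectory $\tau_s$. The fractions up to $s$ cancel as above, so

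$$
w(\tau_s)=C\,\frac{u(s)\,p_F(t\mid s)}{p_B(s\mid t)},
$$

where $C>0$ comes from the fixed path. The $\tau_s$ share their terminal state, so (AB) gives them the same value of $w$. Thus $p_B(s\mid t)\propto u(s)p_F(t\mid s)$ as a function of $s$, and normalizing gives (2) at $t$. $\square$

### A.2. Proof of Corollary 3.2

Let $d(t)$ be the number of parents of $t$, and choose the trajectories $\tau_s$ of Appendix A.1 once, from $G$ alone. At each $t\ne s_o,s_f$, equating the values $w(\tau_s)$ takes $d(t)-1$ instances of (AB). These instances give (2), and hence (3).

Next choose one trajectory ending at each terminal state. Comparing one of them with the others takes $d(s_f)-1$ instances and gives $p_T\propto R$. The total is $\sum_{t\ne s_o}(d(t)-1)=|E|-|V|+1$. The reverse implication is part of Theorem 3.1. $\square$

### A.3. Proof of Corollary 3.3

Appendix A.1 uses the clients only to identify the left side of (AB) with $R(x)/R(x')$. The rest of that proof applies to any reward. $\square$

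## B. Related work

**Trajectory balance.** Identity (3) is the TB identity of Whitammer et al. (2022, Proposition 1(a)) in normalized form. Their Proposition 1(b) is the converse, proved by summation. That TB determines a Markovian flow is also known; see Deleu (2025, Theorem 3.2.3). The telescoping of edge ratios is not ours either. It underlies subtrajectory balance (Whitammer et al., 2022; Madan et al., 2023) and is used by Morozov et al. (2025). Our contribution is the arrangement in which this cancellation gives both directions of the AB theorem, together with the local comparison that replaces the summation.

**Reversibility.** Comparing two routes between the same states is the idea behind Kolmogorov's criterion (Kelly, 1979), which Chen et al. (2026) relate to TB. Balance conditions along paths that go back and forth appear in Whitammer et al. (2022) and Deleu et al. (2023). The second half of Appendix A.1 is a comparison of this kind. The number in Corollary 3.2 is the cycle rank of $G$, matching the classical fact that Kolmogorov's criterion need only be checked on a cycle basis.

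**Composition of GFlowNets.** The AB condition, its weighted form and contrastive balance are due to da Silva et al. (2024), who also note that contrastive balance can be derived from the TB theorem. Yoon et al. (2026) compose pretrained GFlowNets using the visiting probabilities $u$, which they can recover by the same telescoping. Their rule needs no further training and is exact for weighted sums of rewards, but carries no such guarantee for products.
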